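# A Dimension-Shift Proof of the Kernel Formula for Random Laplacian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Laplacian (HyLa) features map hyperbolic space to Euclidean space so that expected inner products depend only on hyperbolic distance. Yu and De Sa identified the resulting kernel as a hypergeometric function. Their proof, like the textbook one, has two parts: it establishes invariance from the action of isometries on the boundary, and it evaluates an integral with one point at the origin. We replace both parts by one application of the divergence theorem. This shows that the derivative of the kernel in dimension $n$ is an explicit multiple of the kernel in dimension $n+2$. The hypergeometric series obeys the same rule, and the formula follows. The proof covers every dimension, frequency and pair of points.

## 1 Introduction

Random Fourier features (Rahimi & Recht, 2007) express a Euclidean kernel as the covariance of a random plane wave. Shift invariance is immediate there, because averaging over the phase leaves a function of $x-y$. Yu & De Sa (2023) carried the construction over to hyperbolic space $\mathbb H_n$ for use in graph learning. Their main theorem (Theorem 4.1, both there and here) gives the covariance of a random hyperbolic plane wave in closed form.

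In hyperbolic space, invariance appears only after averaging over the direction of the wave. It is not obvious even then, since isometries do not preserve the uniform distribution on the boundary sphere. The usual remedy is to compute how isometries distort both the waves and this distribution, and to check that the distortions cancel. A separate argument is then needed to recognize the hypergeometric function.

We avoid both tasks by treating the dimensions $n,n+2,n+4,\dots$ together. The idea is to (1) write each wave as a power of an affine function, (2) differentiate the covariance and turn the average over the sphere into an average over the solid ball, and (3) read the latter as an average over the sphere two dimensions higher.

- In Section 4 we state the theorem and the recurrence behind it.
- In Appendix A we give the complete proof. Beyond elementary calculus, it needs only the divergence theorem on the Euclidean unit ball and the identity theorem for analytic functions. It uses no isometry, boundary Jacobian, Laplacian, gamma function or hypergeometric transformation.

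## 2 Related Work

**Isometries and boundary Jacobians.** Yu & De Sa (2023) evaluate the kernel at the origin using a binomial expansion, Beta moments and a quadratic transformation of ${}_2F_1$. They reach general pairs of points through a cocycle identity for horocycle distances and the boundary Jacobian of a Möbius map. This second step is the classical symmetry formula for spherical functions (Helgason, 2000, Ch. IV, §4), which Azangulov et al. (2024, Result 7) use to build features on general symmetric spaces of noncompact type.

The textbook route replaces the series computation by a differential equation. One checks that the waves are eigenfunctions, writes the Laplacian in polar coordinates, reduces to the hypergeometric equation, and uses uniqueness of its regular solution. The cocycle identity and the Jacobian are still required. None of these steps occurs in our proof.

**Feynman and Schwinger parameters.** In physics the same identity is the split representation of harmonic functions on anti-de Sitter space (Penedones, 2011, App. B.1; Costa et al., 2014, App. C). There the two waves are merged by a parameter integral with complex exponents. The resulting one-point conformal integral is evaluated separately, and the parameter integral is then computed with special-function identities. We share with this approach the hyperboloid coordinates and the observation that the two exponents sum to $n-1$. However, the only value of the kernel that we compute directly is at $x=y=0$, where the integrand is the constant $1$.

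**Dimension shifts.** Differentiation is well known to take radial kernels from dimension $n$ to $n+2$. Examples are Matheron's *descente* and its spherical analogue (Beatson & zu Castell, 2017), and Millson's formula for the hyperbolic heat kernel (Grigor'yan & Noguchi, 1998). As a statement about spherical functions, our recurrence is likewise classical. So is the Archimedean projection from sphere to ball (see Voelker et al., 2017). Our contribution is to derive the recurrence directly for the two-point integral, *before* that integral is known to depend only on distance, so that it proves the invariance and the formula together. We are not aware of an earlier proof along these lines.

## 3 Background

**Hyperbolic space and HyLa.** We model $\mathbb H_n$ by the open unit ball $\mathcal B^n\subset\mathbb R^n$, with distance determined by
$$\cosh d_{\mathbb H}(x,y)=1+\frac{2\|x-y\|^2}{(1-\|x\|^2)(1-\|y\|^2)}.$$
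Appending zeros embeds $\mathcal B^n$ in $\mathcal B^{n+2}$ without changing distances. For $\omega\in\partial\mathcal B^n$, the horocycle distance and the HyLa feature are
$$\langle\omega,x\rangle_H=\log\frac{1-\|x\|^2}{\|x-\omega\|^2},\qquad
\operatorname{HyLa}_{\lambda,b,\omega}(x)=e^{\frac{n-1}{2}\langle\omega,x\rangle_H}\cos\big(\lambda\langle\omega,x\rangle_H+b\big).$$

**Hypergeometric function.** For $c>0$, the function ${}_2F_1(\alpha,\beta;c;z)$ is the analytic continuation to $\mathbb C\setminus[1,\infty)$ of the series $\sum_{k\ge0}\frac{(\alpha)_k(\beta)_k}{(c)_k\,k!}z^k$, where $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$. It equals $1$ at $z=0$, and termwise differentiation gives
$$\frac{d}{dz}\,{}_2F_1(\alpha,\beta;c;z)=\frac{\alpha\beta}{c}\,{}_2F_1(\alpha+1,\beta+1;c+1;z).\tag{1}$$

## 4 The HyLa Kernel: From Dimension $n$ to Dimension $n+2$

**Theorem 4.1** (Yu & De Sa, 2023). *Let $n\ge1$, $\lambda\in\mathbb R$ and $x,y\in\mathcal B^n$. If $\omega\in\partial\mathcal B^n$ and $b\in[0,2\pi]$ are independent and uniformly distributed, then*
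$$\mathbb E\big[\operatorname{HyLa}_{\lambda,b,\omega}(x)\operatorname{HyLa}_{\lambda,b,\omega}(y)\big]
=\frac12\,{}_2F_1\!\left(\frac{n-1}2+i\lambda,\ \frac{n-1}2-i\lambda;\ \frac n2;\ \frac{1-\cosh d_{\mathbb H}(x,y)}2\right).$$
*In particular, this kernel is isometry-invariant.*

**Waves as powers of affine functions.** Write $z=z(x,y)=\frac12(1-\cosh d_{\mathbb H}(x,y))\le0$. Attach to $x$ its hyperboloid coordinates and an affine function of $u\in\mathbb R^n$:
$$X_0=\frac{1+\|x\|^2}{1-\|x\|^2},\qquad X=\frac{2x}{1-\|x\|^2},\qquad A(u)=X_0-X\cdot u.$$
Define $Y_0$, $Y$ and $B(u)$ from $y$ in the same way. Since $X_0>\|X\|$, the function $A$ is positive on the closed unit ball, and so is $B$. Expanding $\|x-\omega\|^2$ and $\|x-y\|^2$ shows that $A(\omega)=e^{-\langle\omega,x\rangle_H}$ on the unit sphere, and that
$$X_0^2-\|X\|^2=1,\qquad X_0Y_0-X\cdot Y=1-2z.\tag{2}$$

**The recurrence.** Fix $\lambda$, put $\alpha_n=\frac{n-1}2+i\lambda$ and $\beta_n=\frac{n-1}2-i\lambda$, and define
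$$K_n(x,y)=\mathbb E_{\omega\in\partial\mathcal B^n}\big[A(\omega)^{-\alpha_n}B(\omega)^{-\beta_n}\big],\qquad
G_n(z)={}_2F_1\big(\alpha_n,\beta_n;\tfrac n2;z\big).$$
The theorem comes down to $K_n=G_n(z)$. Replacing $n$ by $n+2$ raises each of $\alpha_n$, $\beta_n$ and $\frac n2$ by one, so (1) reads
$$G_n'=c_n\,G_{n+2},\qquad c_n=\frac{2\alpha_n\beta_n}{n}.\tag{3}$$
Lemma A.2 shows that $dK_n=c_nK_{n+2}\,dz$ however $x$ and $y$ move. The two families agree at $x=y=0$, and the common recurrence then forces them to agree everywhere. Appendix A gives the details.

**Random frequencies.** For fixed $x$ and $y$, the product of the features is bounded uniformly in $(\lambda,b,\omega)$. If $\lambda$ is drawn independently from a probability density $\rho$, Fubini's theorem therefore gives the kernel $\frac12\int G_n(z)\rho(\lambda)\,d\lambda$ used by Yu and De Sa. Recovering $\rho$ from a given kernel is a separate question, for which they quote Helgason's inversion formula. We do not treat it here.

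**Connection to Euclidean waves.** The flat counterpart of Lemma A.2 is the classical computation relating the Fourier transforms of the sphere and the ball:
$$\nabla_x\,\mathbb E_{\omega\in\partial\mathcal B^n}\big[e^{i\lambda\omega\cdot x}\big]=-\frac{\lambda^2x}{n}\,\mathbb E_{u\in\mathcal B^n}\big[e^{i\lambda u\cdot x}\big].$$
It applies the divergence theorem to a wave times a constant vector field. In hyperbolic space the right field is affine, and the extra terms cancel because $\alpha_n+\beta_n=n-1$.

## 5 Conclusion

The invariance of the HyLa kernel and its closed form both follow from one first-order identity: for the boundary integral, the differentiation rule of ${}_2F_1$ is the divergence theorem. It would be interesting to find an equally short argument for the other symmetric spaces of rank one.

## A Proofs

**Lemma A.1** (Archimedes). *The first $n$ coordinates of a uniform point of $\partial\mathcal B^{n+2}$ form a uniform point of $\mathcal B^n$, with respect to Lebesgue measure.*

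*Proof.* Up to a null set, parametrize the sphere by $(u,r\cos\theta,r\sin\theta)$, where $u\in\mathcal B^n$, $\theta\in[0,2\pi)$ and $r=\sqrt{1-\|u\|^2}$. Since $\nabla r=-u/r$, the area element is $r\sqrt{1+\|\nabla r\|^2}\,du\,d\theta=du\,d\theta$. ∎

**Lemma A.2** (Dimension shift). *Let $x$ and $y$ move smoothly in $\mathcal B^n$, and let a dot denote the time derivative. Then*
$$\dot K_n=c_n\,K_{n+2}\,\dot z.$$

*Proof.* Write $\alpha=\alpha_n$ and $\beta=\beta_n$. By the chain rule and the symmetry $(x,\alpha)\leftrightarrow(y,\beta)$, it suffices to treat the case where only $x$ moves. Differentiating (2) gives
$$X\cdot\dot X=X_0\dot X_0,\qquad Y\cdot\dot X=Y_0\dot X_0+2\dot z.$$
Consider the vector field $W(u)=\dot X_0\,u-\dot X$ on $\mathbb R^n$. Since $\nabla A=-X$ and $\nabla B=-Y$, we have
$$\operatorname{div}W=n\dot X_0,\qquad W\cdot\nabla A=\dot X_0A,\qquad W\cdot\nabla B=\dot X_0B+2\dot z.$$
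Hence, on the closed unit ball,
$$\operatorname{div}\big(A^{-\alpha-1}B^{-\beta}\,W\big)
=\underbrace{(n-\alpha-1-\beta)}_{=\,0}\,\dot X_0\,A^{-\alpha-1}B^{-\beta}-2\beta\dot z\,A^{-\alpha-1}B^{-\beta-1}.$$
On the unit sphere, the normal component of $W$ is $W(\omega)\cdot\omega=\dot X_0-\dot X\cdot\omega=\dot A(\omega)$. We differentiate under the expectation and apply the divergence theorem. The volume of the ball is $1/n$ times the area of the sphere, so
$$\dot K_n=-\alpha\,\mathbb E_{\omega\in\partial\mathcal B^n}\big[A^{-\alpha-1}B^{-\beta}\,W\cdot\omega\big]
=\frac{2\alpha\beta}{n}\,\dot z\;\mathbb E_{u\in\mathcal B^n}\big[A^{-\alpha-1}B^{-\beta-1}\big].$$
When $x$ and $y$ are regarded as points of $\mathcal B^{n+2}$, the functions $A$ and $B$ depend only on the first $n$ coordinates. By Lemma A.1, the last expectation is therefore $K_{n+2}(x,y)$. ∎

**Proof of Theorem 4.1.** Fix $x,y\in\mathcal B^n$. For $t\in[0,1]$ and $m=n,n+2,n+4,\dots$, put
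$$z(t)=z(tx,ty),\qquad D_m(t)=K_m(tx,ty)-G_m(z(t)).$$
At $t=0$ we have $A=B=1$ and $z=0$. Together with Lemma A.2 and (3), this gives
$$D_m(0)=0,\qquad \dot D_m=c_m\,\dot z\,D_{m+2}.$$
If every $D_m$ is $O(t^k)$ as $t\to0$, with constants that may depend on $m$, then integration shows that every $D_m$ is $O(t^{k+1})$. By induction from $k=0$, the function $D_n$ vanishes to infinite order at $0$.

Moreover, $D_n$ is analytic on $[0,1]$. For the term $G_n(z(t))$, this holds because $z(t)$ is rational in $t$ and nonpositive. For the term $K_n(tx,ty)$, note that $A(\omega)$ and $B(\omega)$ are rational in $t$. By compactness, they are holomorphic with positive real part on a complex neighborhood of $[0,1]$ that does not depend on $\omega$, so the average of $A^{-\alpha_n}B^{-\beta_n}$ is holomorphic there. The identity theorem now gives $D_n(1)=0$, that is,
$$K_n(x,y)=G_n(z(x,y)).$$
This number is real, since $\overline{K_n(x,y)}=K_n(y,x)$ and $z$ is symmetric.

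Finally, $\mathbb E_b[\cos(p+b)\cos(q+b)]=\frac12\cos(p-q)$ for real $p$ and $q$. Therefore
$$\mathbb E\big[\operatorname{HyLa}_{\lambda,b,\omega}(x)\operatorname{HyLa}_{\lambda,b,\omega}(y)\big]
=\tfrac12\operatorname{Re}\,\mathbb E_\omega\big[e^{\alpha_n\langle\omega,x\rangle_H+\beta_n\langle\omega,y\rangle_H}\big]
=\tfrac12\operatorname{Re}K_n(x,y)=\tfrac12\,G_n(z(x,y)).\qquad∎$$
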